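# Exact inverse kinematics in polynomial time for planar manipulators in a convex polygon of bounded aspect ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the inverse kinematics problem for a planar manipulator with $n$ links of arbitrary lengths, confined to a convex polygon with $m$ vertices and aspect ratio at most $A$. The joints have no limits and the links may cross. We prove that the set reached by the end-effector has polynomially many connected components and is bounded by polynomially many circles, in addition to the walls. As a consequence, the problem can be solved exactly with a number of arithmetic operations, comparisons and square roots that is polynomial in $n$, $m$ and $A$. For rational data, one can either certify infeasibility or meet all link lengths within $\varepsilon$, in time polynomial in the input size, $A$ and $\log(1/\varepsilon)$. We also show that the exact problem is NP-hard in thin rectangles, in one fixed square with three convex obstacles and, for spherical joints, in three-dimensional convex polytopes of aspect ratio at most 5.

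*Keywords:* robotic manipulators; inverse kinematics; workspace constraints; reachable sets; computational complexity.

## 1. Introduction and Motivation

A manipulator working in a cell must bring its end-effector to an assigned point while keeping all of its links inside the cell. If the cell is convex, the second requirement is a convex constraint on the joint positions, and the only non-convex constraints are the link lengths. It is then natural to ask whether the problem can always be solved as a convex program can: globally, in polynomial time, and with a reliable negative answer when no solution exists.

The available global approaches fall into two groups. The first is based on optimization. Blanchini, Fenu, Giordano and Pellegrino [1] replace the links by strings and let the chain hang in a fictitious gravity field. This gives a convex program that accommodates a convex workspace, and its optimum solves the kinematic problem whenever all strings are taut. They show that a suitable field exists for every admissible configuration, but their rules for finding one apply in the absence of workspace constraints. Later methods, such as mixed-integer relaxation [2] and convex iteration [3], cover more general robots, without a guarantee of both completeness and polynomial running time. General algorithms for polynomial inequalities are complete, but exponential in the number of links [4].

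The second group is geometric and mostly concerns motion from a given initial configuration (see the survey [5]). Hopcroft, Joseph and Whitesides [6] gave polynomial algorithms for an arm in a disk, and proved that folding a ruler on a line is NP-complete. For polygons, there are algorithms for short links in a square [7], and for convex polygons without acute angles whose sides are all longer than the links [8]. For the static problem with both ends assigned, Depian, Haase, Nöllenburg and Schulz [9] have recently solved the case of three links in a convex polygon and proved NP-hardness in polygons with many holes. They also forbid crossings, which [1] and the present paper do not. To our knowledge, no polynomial algorithm was known for arbitrarily many links of arbitrary lengths, even in a square.

Here we solve the problem posed in Section 3.1 of [1], namely that of a planar arm in a convex polygon. The results are the following.

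- The reachable set of the end-effector has a description of size polynomial in the number of links, the number of walls and the aspect ratio (diameter divided by inradius) of the polygon. No assumption is made on the link lengths or on general position.
- The problem can be solved exactly in a number of real operations, square roots included, polynomial in the same three quantities.
- With rational data and a tolerance $\varepsilon$ on the link lengths, the bit complexity is polynomial in the input size, the aspect ratio and $\log(1/\varepsilon)$.
- The exact problem becomes NP-hard if the bound on the aspect ratio, the convexity or the planarity is dropped.

The main difficulty is that a link can split each component of the reachable set into several pieces. In a thin corridor the pieces encode all signed sums of the link lengths. In a wide room, long links can still bounce between corners with very little play, choosing among several corners at each bounce. We show that, in the plane, the effect of these choices telescopes, so that exponentially many itineraries end in polynomially many components. In space this cancellation fails.

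Section 2 states the problem and bounds the number of components. Section 3 derives the algorithms. Section 4 contains the hardness results, and Section 5 discusses the limitations.

## 2. The constrained inverse kinematics problem: the planar case

### 2.1. Formalization of the problem

Let $K$ be a compact convex polygon with nonempty interior and $m$ vertices. Let $D$ be its diameter, $\rho$ its inradius, and $A\ge D/\rho\geq 2$ an integer. Given a base $p_0\in K$, a target $p_E\in K$ and lengths $r_1,\dots,r_n>0$, we look for nodes such that

$$
p_j\in K,\qquad |p_j-p_{j-1}|=r_j\quad (j=1,\dots,n),\qquad p_n=p_E. \tag{1}
$$

By convexity, the links then lie in $K$. An assigned end-effector orientation fixes $p_{n-1}$ and leads to a problem of the same form.

For $C\subseteq K$ put

$$
F_j(C)=\{z\in K:\ |z-y|=r_j\text{ for some }y\in C\}.
$$

The **reachable sets** are $R_0=\{p_0\}$ and $R_j=F_j(R_{j-1})$. Problem (1) is solvable if and only if $p_E\in R_n$.

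**Theorem 1.** *Each $R_j$ has $O(n^3m^6A^5)$ connected components, and the part of its boundary interior to $K$ is covered by $O(n^4m^7A^5)$ circles. On a real RAM with arithmetic operations, comparisons and square roots, one can compute $R_n$, decide (1), and find a solution if there is one, in time polynomial in $n$, $m$ and $A$.*

**Theorem 2.** *Let the data and $\varepsilon\in(0,1)$ be rational. In time polynomial in the input size, $A$ and $\log(1/\varepsilon)$, a Turing machine can either report correctly that (1) has no solution, or find rational nodes in $K$, with the assigned base and target, such that $\big||p_j-p_{j-1}|-r_j\big|\le\varepsilon$ for all $j$.*

We denote by $B(x,r)$ an open disk and by $S(x,r)$ its boundary. For a compact set $C$, let $d(z,C)$ and $f(z,C)$ be the smallest and the largest distance from $z$ to a point of $C$. If $C$ is also connected, then

$$
F_j(C)=\{z\in K:\ d(z,C)\le r_j\le f(z,C)\}. \tag{2}
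$$

We use throughout that a compact semialgebraic set has finitely many components, each compact, semialgebraic and path-connected [4].

To allow for rounding, we count components in a slightly wider setting. A **propagation** is a sequence $X_0=\{p_0\},X_1,\dots$, with indices at most $n$, of compact semialgebraic subsets of $K$ such that $X_j\supseteq F_j(X_{j-1})$ and every component of $X_j$ meets $F_j(X_{j-1})$. The reachable sets form a propagation. The rest of this section proves the following.

**Proposition 1.** *Every set of a propagation has $O(n^3m^6A^5)$ components.*

### 2.2. Caps

A **cap** with center $x\in K$ and radius $s>0$ is a component $\Omega$ of $K\setminus B(x,s)$. Its **rim** is $\gamma=\Omega\cap S(x,s)$. The cap is **proper** if some vertex of $K$ lies outside it.

**Lemma 1.** *A cap $\Omega$ with center $x$, radius $s$ and rim $\gamma$ has the following properties.*

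*(a) The rim is connected and contains the radial projection on $S(x,s)$ of every $z\in\Omega$. Hence $d(z,\gamma)=|z-x|-s$.*

*(b) The set $\Omega\setminus\gamma$ is open in $K$. A connected subset of $K$ that meets both $\Omega$ and $K\setminus\Omega$ meets $\gamma$.*

*(c) The vertices of $K$ in $\Omega$ form a nonempty set of consecutive vertices.*

*(d) If $p\in\Omega$, $q\in K\setminus\Omega$ and $y\in\gamma$, then $\min\{|p-y|,|q-y|\}\le 3A\operatorname{diam}\gamma$.*

**Proof** (a) The segment from $z$ to its projection lies in $K\setminus B(x,s)$. Thus $\gamma$ is the image of $\Omega$ under the projection.

(b) A point of $\Omega\setminus\gamma$ has a convex neighborhood in $K$ that misses the disk. The second claim follows because $\Omega$ is closed.

(c) A point of $\Omega$ farthest from $x$ is a vertex. Otherwise it is interior to a segment in $K$, along one half of which the distance from $x$ increases. Now let $v,v'$ be distinct vertices in $\Omega$. If both boundary arcs between them met $B(x,s)$, a chord contained in this disk would separate $v$ from $v'$ in $K$. So one of the two arcs lies in $\Omega$.

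(d) Put $\ell=\operatorname{diam}\gamma$ and suppose that both distances exceed $3A\ell$. If $o\in K$ and $[p,o]$ meets $\gamma$, then $o$ is within $D\ell/|p-y|\le\rho/3$ of the line through $p$ and $y$. The same holds for $q$. These two strips cover an area of at most $8\rho^2/3<\pi\rho^2$ of an inscribed disk of radius $\rho$. Hence $[p,o]\cup[o,q]$ misses $\gamma$ for some $o\in K$, against (b). ■

Let $C$ be a component of $X_{j-1}$, and let $P$ be a component of $F_j(C)$ that contains no vertex of $K$. Denote by $W(P)$ the set of vertices belonging to some cap with center in $C$, radius $r_j$ and rim in $P$. Since $F_j(C)$ is a union of rims, $W(P)$ is nonempty.

**Lemma 2.** *If $w\in W(P)$, then for every $y\in C$ we have $|w-y|>r_j$, and the cap with center $y$ and radius $r_j$ that contains $w$ has its rim in $P$. Consequently, at most $m$ components of $F_j(C)$ contain no vertex. If $F_j(C)$ is disconnected, each of them contains the rim of a proper cap of radius $r_j$.*

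**Proof** Move $y$ along a path in $C$, starting from a center given by the definition of $W(P)$. As long as $|w-y|\ge r_j$, the radial projection of $w$ on $S(y,r_j)$ moves continuously in $F_j(C)$, and so stays in $P$. The equality $|w-y|=r_j$ would give $w\in P$, so it never occurs. The first claim follows from Lemma 1(a).

In particular, the sets $W(P)$ of different components are disjoint. If $W(P)$ consists of all the vertices, then by Lemma 1(c) all the rims that make up $F_j(C)$ lie in $P$, and $F_j(C)=P$. ■

### 2.3. Components that can be counted directly

For each vertex $w$, let $T(w)$ be the set of the $O(nmA^3)$ numbers

$$
|w-v|+\frac{k\,r_i}{144A^2},\qquad v\text{ a vertex},\quad 1\le i\le n,\quad k\in\mathbb Z,\quad |k|\le 864A^3 .
$$

We call a component of $X_j$ **exceptional** if it contains one of the following:

- a vertex of $K$;
- the rim of a cap of radius $r_j$ whose center $y$ is within $7Ar_j$ of some vertex, and which contains a vertex $w$ with $|w-y|\in T(w)$ and $|w-y|>r_j$.

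**Lemma 3.** *Each $X_j$ has at most $E=O(nm^3A^5)$ exceptional components.*

**Proof** At most $m$ components contain a vertex. Cover the possible centers $y$ by $O(mA^2)$ squares of side $r_j$. It suffices to show that two rims meet if they have the same vertex $w$, the same value of $|w-y|$, and centers $y,y'$ in the same square.

The midpoint $o$ of $[y,y']$ is within $r_j$ of both centers, and every point of $[w,o]$ is equidistant from them. Starting from $w$, the first point of this segment at distance $r_j$ from the centers lies on both rims. ■

The next lemma will show that a link which moves deeper into a cap produces an exceptional component.

**Lemma 4.** *Let $\Omega$ be a proper cap with radius $s\in\{r_1,\dots,r_n\}$ and rim $\gamma$, where $\operatorname{diam}\gamma<2r_j$. If $w\in\Omega$ is a vertex with $d(w,\gamma)>r_j$, then $|w-y|\in T(w)$ for some $y\in\gamma$.*

**Proof** Let $\ell=\operatorname{diam}\gamma$, let $y_0\in\gamma$ be the radial projection of $w$, and put $t_0=|w-y_0|>r_j$. Lemma 1(d), applied to $w$ and the center, gives $\min\{s,t_0\}\le3A\ell$. Thus $\mu=\min\{s,r_j\}$ satisfies $\mu/(3A)\le\ell\le2\mu$.

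Choose $y_1\in\gamma$ with $|y_1-y_0|\ge\ell/2$, and put $t_1=|w-y_1|\le t_0+\ell\le3t_0$. By the cosine rule,

$$
t_1^2-t_0^2=\frac{s+t_0}{s}\,|y_1-y_0|^2 ,
$$

so that

$$
t_1-t_0\ \ge\ \Big(\frac1s+\frac1{t_0}\Big)\frac{\ell^2}{16}\ \ge\ \frac{\ell}{48A}\ \ge\ \frac{\mu}{144A^2}.
$$

Since $\Omega$ is proper, Lemma 1(d) also gives a vertex $v$ within $3A\ell\le6A\mu$ of $y_0$. Then $\big|t_0-|w-v|\big|\le6A\mu$, and therefore $[t_0,t_1]$ meets $T(w)$. As $\gamma$ is connected, every value in this interval is attained. ■

### 2.4. A potential for the remaining components

Number the vertices counterclockwise as $v_i$, $i\in\mathbb Z$, with $v_{i+m}=v_i$. Two vertices form a **double normal** if the segment joining them makes an angle smaller than $\pi/2$ with both sides of $K$ at each of its ends. The following construction combines rotating calipers [10] with the north-west corner rule for Monge arrays [11].

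**Lemma 5.** *There are functions $h_+,h_-:\mathbb Z\to\mathbb R$ such that, for $\sigma=\pm1$ and $0<\sigma(k-i)<m$,*

$$
|v_i-v_k|\le h_\sigma(i)+h_{-\sigma}(k), \tag{3}
$$

*with equality if $v_i,v_k$ form a double normal.*

**Proof** The case $\sigma=-1$ follows from the case $\sigma=1$ by exchanging $i$ and $k$. Let $\iota(\theta)$ be a nondecreasing, right-continuous integer function such that $v_{\iota(\theta)}$ is extreme in the direction $(\cos\theta,\sin\theta)$ and $\iota(\theta+2\pi)=\iota(\theta)+m$. The pairs $(\iota(\theta),\iota(\theta+\pi))$ trace a monotone lattice path; when both entries jump together, we increase them one at a time. This path stays in the strip $i<k<i+m$. It contains every double normal of the strip, because the two ends of a double normal are the unique extreme points in two opposite directions.

Each step of the path, in either direction, introduces one new index. We can therefore define $h_\pm$ so that

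$$
\Delta(i,k)=h_+(i)+h_-(k)-|v_i-v_k|
$$

vanishes on the path. The diagonals of a convex quadrilateral are together longer than two opposite sides, so

$$
\Delta(i,l+1)-\Delta(i,l)\ \ge\ \Delta(i',l+1)-\Delta(i',l)\qquad\text{if } i<i'<l<l+1<i+m .
$$

Fix $i$, and compare the step $(i,l)\to(i,l+1)$ with the step of the path whose second entry goes from $l$ to $l+1$. After the path has left row $i$, the latter step lies in a row of larger index, so $\Delta(i,\cdot)$ is nondecreasing. Before the path enters row $i$, it lies in a row of smaller index, so $\Delta(i,\cdot)$ is nonincreasing. Hence $\Delta\ge0$ in the strip. ■

Let $\sigma=\pm1$ and $L\in\mathbb R$. We say that a component $C$ of $X_j$ has the **label** $(\sigma,L)$ if there are

- a proper cap $\Omega$ with radius in $\{r_1,\dots,r_n\}$ and rim $\gamma\subseteq C$,
- an interval of integers $I\subseteq[-(j+1)m,(j+1)m]$ that lists each vertex in $\Omega$ exactly once and no other vertex, and an index $a\in I$,

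such that

$$
d(v_i,C)\le h_\sigma(i)-L\quad\text{for all } i\in I, \tag{4}
$$

$$
d(v_a,\gamma)\ge h_\sigma(a)-L. \tag{5}
$$

A component may have several labels. If it contains the rim of such a cap, it has at least one: take $I\subseteq[-m,m]$, $\sigma=1$ and $L=\min_{i\in I}\big(h_+(i)-d(v_i,\gamma)\big)$.

**Lemma 6.** *Only $O(nm^2)$ components of $X_j$ can have the same label.*

**Proof** There are $O(nm^2)$ choices of the index $a$ and of a vertex outside the cap. Suppose that distinct components $C,C'$, with caps $\Omega,\Omega'$ and rims $\gamma,\gamma'$, share the label and both choices.

By (4) and (5), some $p\in C$ satisfies $|p-v_a|\le d(v_a,\gamma')$. Lemma 1(b), applied to $[v_a,p]$, gives $p\in\Omega'$. Since $C$ misses $\gamma'$, it follows that $\gamma\subseteq C\subseteq\Omega'\setminus\gamma'$. Likewise $\gamma'\subseteq\Omega\setminus\gamma$. Thus

$$
\Omega\cup\Omega'=(\Omega\setminus\gamma)\cup(\Omega'\setminus\gamma')
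$$

is both open and closed in $K$, and so equals $K$. But it omits a vertex. ■

The decisive point is that, after a bounce, the new label does not depend on the corner that was chosen. Let $Z$ be the set of the $O(nm)$ numbers $\pm h_\sigma(i)$, with $\sigma=\pm1$ and $|i|\le(n+1)m$.

**Lemma 7.** *Let $C$ be a component of $X_{j-1}$ with label $(\sigma,L)$, and write $r=r_j$. Let $P$ be a component of $F_j(C)$ contained in a non-exceptional component $C'$ of $X_j$.*

*(a) If $\operatorname{diam}C\ge2r$, then $C'$ has the label $(\sigma,L')$ for every $L'\in[L,L+r]$.*

*(b) If $\operatorname{diam}C<2r$, then $C'$ has the label $(-\sigma,r-L)$, and $L$ is within $7Ar$ of $Z$.*

**Proof** Let $\Omega,\gamma,I,a$ be as in the definition of the label of $C$.

(a) Here $f(z,C)\ge r$ for all $z$. By (2), $F_j(C)=\{z\in K:d(z,C)\le r\}$, which is connected and contains $C$. As $C'$ contains no vertex, $d(v_i,C')\le d(v_i,C)-r$ for all $i$. The same $\Omega,I,a$ therefore satisfy (4) and (5) for $C'$ and $L'$.

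(b) Let $V$ be the set of vertices in $\Omega$, and let $W=W(P)$. By Lemma 1(d), every point of $C$ is within $6Ar+2r\le7Ar$ of a vertex. Since $C'$ is not exceptional, Lemma 2 gives

$$
|w-y|>r\quad\text{and}\quad|w-y|\notin T(w)\qquad\text{for all }w\in W,\ y\in C. \tag{6}
$$

By Lemma 4, $V$ and $W$ are disjoint. For $v\in V$ and $w\in W$, the segment $[v,w]$ then meets $\gamma$, so $d(w,C)\le|w-v|$. The number $|w-v|$ belongs to $T(w)$. Hence (6) and the connectedness of $C$ imply

$$
f(w,C)<|w-v|\qquad\text{for all }v\in V,\ w\in W. \tag{7}
$$

Now fix a farthest pair $(v,w)\in V\times W$. We claim that it is a double normal. Suppose that a side $[v,v']$ makes an angle of at least $\pi/2$ with $[v,w]$. The distance from $w$ increases strictly along this side, which therefore misses $\gamma$ by (7). Then $v'\in V$, against the choice of the pair. Suppose next that a side $[w,w']$ makes an angle of at least $\pi/2$ with $[w,v]$, and take $y\in\gamma\cap[v,w]$. The distances from $v$ and from $y$ both increase strictly along this side. Thus $w$ and $w'$ lie in the same cap with center $y$ and radius $r$. Lemma 2 gives $w'\in W$, again a contradiction.

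Index the vertices outside $V$ by the interval $J$ immediately after $I$ if $\sigma=1$, and immediately before $I$ if $\sigma=-1$. Then (3) holds on $I\times J$, and $J\subseteq[-(j+1)m,(j+1)m]$. Write $v=v_b$ and $w=v_{a'}$, with $b\in I$ and $a'\in J$. By (4), some $p\in C$ satisfies $|p-v|\le h_\sigma(b)-L$. The equality case of (3) yields

$$
|w-p|\ \ge\ |w-v|-|p-v|\ \ge\ h_{-\sigma}(a')+L. \tag{8}
$$

Let $\Omega'$ be the cap with center $p$ and radius $r$ that contains $w$. Its rim lies in $P$ and its vertices lie in $W$. So it is proper and, by Lemma 1(c), its vertices are listed by an interval $I'\subseteq J$. By Lemma 1(a), inequality (8) is condition (5) for $\Omega'$ and the label $(-\sigma,r-L)$.

For each $k\in I'$, choose $y_k\in\gamma\cap[v_a,v_k]$. By (3) and (5),

$$
|v_k-y_k|=|v_k-v_a|-|v_a-y_k|\ \le\ h_{-\sigma}(k)+L. \tag{9}
$$

Lemma 2 gives $d(v_k,C')\le|v_k-y_k|-r$. This proves condition (4) for the new label.

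Finally, by Lemma 1(d), the point $y_{a'}$ is within $6Ar$ of $v_a$ or of $w$. In the first case, (4) and (5) give $0\le h_\sigma(a)-L\le6Ar$. In the second, (8) and (9) give $0\le h_{-\sigma}(a')+L\le|w-p|\le7Ar$. ■

**Proof of Proposition 1** We construct finite sets of labels $\mathcal L_j$, starting from $\mathcal L_0=\emptyset$. Call a component of $X_j$ *unlisted* if it has no label in $\mathcal L_j$. Let $u_j$ be the number of these, so that $u_0=1$. Let $s_j$ be the number of unlisted components $C$ of $X_{j-1}$ for which $F_j(C)$ is disconnected.

The set $\mathcal L_j$ is obtained from $\mathcal L_{j-1}$ as follows.

1. Replace each $(\sigma,L)$ with $L$ within $7Ar_j$ of $Z$ by $(-\sigma,r_j-L)$, and keep the other labels.
2. Add the $O(nmA)$ labels $(\pm1,kr_j)$, where $k$ is an integer and $kr_j$ is within $8Ar_j$ of $Z$.
3. For each $C$ counted by $s_j$, and each component $P$ of $F_j(C)$ containing no vertex, add one label of the component of $X_j$ that contains $P$. By Lemma 2 this is possible, and at most $ms_j$ labels are added.

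Every component $C'$ of $X_j$ contains a component of $F_j(C)$ for some component $C$ of $X_{j-1}$. Suppose that $C'$ is not exceptional and that $C$ has a label $(\sigma,L)\in\mathcal L_{j-1}$. In case (b) of Lemma 7, step 1 supplies a label for $C'$. In case (a), either $(\sigma,L)$ is kept, or step 2 supplies a multiple of $r_j$ in $[L,L+r_j]$.

In view of step 3, an unlisted component of $X_j$ is therefore exceptional, or contains the connected image $F_j(C)$ of an unlisted component $C$. Hence $u_j\le u_{j-1}-s_j+E$, and

$$
u_j+s_1+\dots+s_j\le1+nE .
$$

Step 1 does not increase the number of labels, so

$$
|\mathcal L_j|\le O(n^2mA)+m(1+nE)=O(n^2m^4A^5).
$$

By Lemma 6, $X_j$ has at most $u_j+O(nm^2)|\mathcal L_j|=O(n^3m^6A^5)$ components. ■

## 3. Computing the reachable sets

### 3.1. The boundary circles

As was done for the disk in [6], we cover the boundaries of the reachable sets by circles. Put $\Lambda_0=\{p_0\}$. For $i\ge1$, let the set $\Lambda_i$ of **landmarks** contain, for each closed side $e$ of $K$:

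- the first and the last point of $C\cap e$, for each component $C$ of $R_i$ that meets $e$;
- the points $z\in e$ with $f(z,C^-)=r_i$, for each component $C^-$ of $R_{i-1}$.

The function $f(\cdot,C^-)^2$ is strictly convex, so the second rule gives at most two points for each $e$ and $C^-$. All landmarks of $\Lambda_i$ belong to $R_i$, and Proposition 1 gives $|\Lambda_i|=O(n^3m^7A^5)$. For $i<j$ define

$$
\rho^+_{ij}=r_{i+1}+\dots+r_j,\qquad \rho^-_{ij}=\max\Big\{0,\ 2\max_{i<k\le j}r_k-\rho^+_{ij}\Big\}.
$$

**Proposition 2.** *Every boundary point $y\ne p_0$ of $R_j$ that is interior to $K$ lies on a circle $S(x,\rho^\pm_{ij})$, with $i<j$ and $x\in\Lambda_i$.*

**Proof** Take a configuration $p_0,\dots,p_j=y$ in $K$. Let $i$ be the last index with $p_i\in\partial K$, or $i=0$ if there is none. Then $i<j$ and $y\ne p_i$.

*The radius.* The directions of the links after $p_i$ can be perturbed freely, and this part of the arm can be rotated slightly about $p_i$. Since $y$ is a boundary point, $|y-p_i|$ must be a local extremum as a function of these directions. The first derivatives vanish only if each link points along $y-p_i$ (forward) or against it (backward).

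If all links point forward, the distance is $\rho^+_{ij}$. Otherwise, turning a backward link increases the distance, so the extremum is a minimum. Two forward links could be turned so that their transverse components cancel, which would decrease the distance. Hence exactly one link points forward, and the distance is $\rho^-_{ij}$.

*The center.* Suppose $i\ge1$. Put $z=p_{i+1}$, and let $C$ be the component of $R_i$ that contains $p_i$. The point $z$ is not interior to $R_{i+1}$, since otherwise small translations of $p_{i+1},\dots,p_j$ would cover a neighborhood of $y$. By (2), $p_i$ is a farthest or a nearest point of $C$ from $z$. If it is farthest, strict convexity of the squared distance makes it a landmark of the first kind.

Suppose that it is nearest and not a landmark of the second kind. The component $C^-$ of $R_{i-1}$ that contains $p_{i-1}$ then satisfies $f(p_i,C^-)>r_i$. By (2), $C$ contains a neighborhood of $p_i$ in the convex set $Q=K\cap\overline{B(p_{i-1},r_i)}$. So $p_i$ is the point of $Q$ nearest to $z$, and in particular $z\notin Q$. That nearest point is the radial projection of $z$ on the disk, because this projection belongs to $K$. Thus $p_i$ lies strictly between $p_{i-1}\in K$ and the interior point $z$. This contradicts $p_i\in\partial K$. ■

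### 3.2. The exact procedure

Let $\mathcal A_j$ be the subdivision of $K$ into points, open edges and open faces determined by the sides, the point $p_0$ and the $O(n^4m^7A^5)$ circles of Proposition 2. Points count as circles of radius zero.

**Observation 1.** *For $j\geq 1$, the set $R_j$ is a union of cells of $\mathcal A_j$.*

**Proof** A face misses $\partial R_j$, so it is contained in $R_j$ or disjoint from it. An edge adjacent to a face in $R_j$ lies in $R_j$, which is closed. Consider any other edge that contains a point $y\in R_j$, and take $x\in R_{j-1}$ with $y\in S(x,r_j)$. Since $x\in K$ and $y$ is not a vertex of $K$, this circle has an arc in $K$ starting at $y$. The arc lies in $R_j$, so near $y$ it must run along the edge. Hence the whole edge lies in $S(x,r_j)\cap K\subseteq R_j$. ■

**Pseudocode**

*Inputs:* $K$, $p_0$, $p_E$, $r_1,\dots,r_n$. *Output:* a solution of (1), or "infeasible".

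1. Set $R_0=\Lambda_0=\{p_0\}$.
2. For $j=1,\dots,n$: construct $\mathcal A_j$; test one point of each cell against (2), for every component of $R_{j-1}$; group the accepted cells into the components of $R_j$; compute $\Lambda_j$.
3. If $p_E\notin R_n$, report "infeasible" and stop.
4. Set $p_n=p_E$. For $j=n,\dots,1$, choose $p_{j-1}\in R_{j-1}\cap S(p_j,r_j)$.

**Proof of Theorem 1** The two counts follow from Propositions 1 and 2, and the procedure is correct by Observation 1. An arrangement of polynomially many circles and segments, with its incidences and a point in each cell, can be constructed with polynomially many of the allowed operations. Components are read from the incidences. The values $d(z,C)$ and $f(z,C)$, and the landmarks of the first kind, are found by scanning the cells of $C$.

For the second kind, note that $f(z,C^-)$ is attained either at a point $x$ of the subdivision or inside a circular edge, say with center $c$ and radius $s$. A solution of $f(z,C^-)=r_j$ therefore lies on $S(x,r_j)$ or on $S(c,r_j-s)$. It suffices to test the intersections of these circles with the sides. Step 4 is carried out by adding one circle to the subdivision for $R_{j-1}$. ■

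**Remark 1.** *The procedure does not need to know $A$, and the labels occur only in its analysis. Its output also provides a gravity field for the convex program of [1]. If $u_j$ are the unit link vectors of the solution, that solution is the unique maximizer of $\sum_j u_j^\top(p_j-p_{j-1})$ when the lengths in (1) are relaxed to $|p_j-p_{j-1}|\le r_j$.*

### 3.3. Finite precision

The landmarks may involve deeply nested square roots. We avoid this by allowing a node that touches a wall to slip slightly along it.

**Proof of Theorem 2** Put $\delta=\varepsilon/3$. Divide each side into equal closed intervals of length at most $\delta$, called *slots*, whose endpoints have polynomial bit size. The slots are not enumerated. Starting from $X_0=\{p_0\}$, let $Y_j=F_j(X_{j-1})$. Define the landmarks of step $j$ as before, with $Y_j,X_{j-1}$ in place of $R_j,R_{j-1}$. Obtain $X_j$ by adding to $Y_j$, for each landmark, one slot that contains it.

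Both $X_0,\dots,X_{j-1},X_j$ and $X_0,\dots,X_{j-1},Y_j$ are propagations. By Proposition 1, only polynomially many slots are added.

Let $y\ne p_0$ be a boundary point of $Y_j$ interior to $K$. An interior point of $K$ that belongs to $X_k$, $k\ge1$, belongs to $Y_k$. We can therefore trace links of exact length backward from $y$ until we reach a node $p_i\in X_i$ with $p_i\in\partial K$ or $i=0$. As in Proposition 2, $|y-p_i|=\rho^\pm_{ij}$. Moreover, if $i\ge1$, then $p_i$ is a nearest or farthest point of its component of $X_i$ from $p_{i+1}$. If $p_i\in Y_i$, the same holds for its component of $Y_i$, and that proof shows that $p_i$ is a landmark. Thus, for $i\geq1$, the node $p_i$ always lies in a slot added at step $i$.

If $p_i$ is not an endpoint of that slot, the last $j-i$ links can both slide along the wall and rotate about $p_i$. These motions cover a neighborhood of $y$ unless $y-p_i$ is normal to the wall. It follows that $y$ lies on one of these curves:

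- a circle of radius $\rho^\pm_{ij}$ centered at $p_0$ or at an endpoint of an added slot;
- a line parallel to a side, at distance $\rho^\pm_{ij}$ from it.

There are polynomially many such curves. Each is contained in the zero set of a rational quadratic polynomial whose bit size has a polynomial bound independent of $j$. Observation 1 applies to $Y_j$ and their arrangement with the same proof, and we represent $X_j$ by also inserting the new slot endpoints. Step 2 can then be carried out as before. Every number involved is determined by a bounded number of these polynomials and of rational points of polynomial size. It is therefore algebraic of bounded degree and polynomial bit size, and all computations can be done exactly in polynomial time [4].

By induction $R_j\subseteq X_j$. If $p_E\notin X_n$, we correctly report infeasibility. Otherwise set $p_n=p_E$, and suppose that a rational point $p_j$ within $\delta$ of $X_j$ has been found. It is within $2\delta$ of $Y_j$, so the set

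$$
\{x\in X_{j-1}:\ \big||x-p_j|-r_j\big|\le2\delta\}
$$

is nonempty. Compute a point of this set. If $j>1$, round it to a rational point $p_{j-1}\in K$ within $\delta$, using a fixed polynomial number of bits. This can be done by first moving it slightly towards the average of the vertices. If $j=1$, the point is $p_0$. Each link length is then met within $3\delta=\varepsilon$. ■

## 4. Dealing with thin workspaces, obstacles and non-planar manipulators

We now show that each of the three hypotheses on the workspace is needed. Parts (a) and (b) below adapt the ruler-folding argument of [6]. Part (c) requires a different mechanism.

**Theorem 3.** *For rational data, it is NP-hard to decide whether an arm with assigned base, target and link lengths can be placed in the workspace, in each of the following cases:*

*(a) the workspace is a rectangle, with no bound on its aspect ratio;*

*(b) it is a fixed closed square from which three fixed, disjoint open squares have been removed;*

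*(c) it is a convex polytope in $\mathbb R^3$ of aspect ratio at most 5, given as part of the input, and the joints are spherical.*

In the reductions, $s_1,\dots,s_q$ are positive integers with sum $S$, and $q\ge2$. We use the NP-completeness of Partition (is some signed sum $\sum\pm s_i$ zero?) and of Subset Sum [12].

### 4.1. Thin workspaces and convex obstacles

**Proof of (a)** Take the rectangle $[-S,S]\times[0,1/(2q)]$, links of lengths $s_i$, and base and target at the origin. A partition gives a solution along the lower side. Conversely, in any solution the horizontal extent of each link differs from its length by at most $1/(2q)$. Some signed sum then has absolute value at most $1/2$, and so is zero. ■

**Proof of (b)** From the square $|x|+|y|\le10$ remove the sets $|x-\alpha|+|y-\beta|<1$, for $(\alpha,\beta)=(-3,1),(0,-1),(3,1)$.

Both ends of a segment of length $19.5$ in the square have norm at least $9.5$. Each end therefore has one coordinate larger than $9$ and the other smaller than $1$ in absolute value, and the ends lie near opposite corners. A nearly vertical segment of this kind meets the middle obstacle. A nearly horizontal one avoids the obstacles only if its height is nonpositive at $x=\pm3$ and nonnegative at $x=0$. It must then lie on the $x$-axis.

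Put the base and the target at $(9.75,0)$. Use short links of lengths $s_i/(4S)$, with two links of length $19.5$ before each of them and after the last. All nodes must lie on the $x$-axis, and each pair of long links folds back on itself. A solution thus gives a partition. Conversely, a partition keeps the ends of the short links in $[9.5,10]$, where the long links fit. ■

### 4.2. Non-planar manipulators

Lemma 5 rests on the fact that the double normals of a polygon lie along a single path. In space, double normals can form large complete bipartite graphs, as shown by Pach and Swanepoel [13]. We use two crossed ridges to obtain this pattern, and encode numbers in the distances between their vertices.

**Proof of (c)** Let $0\le t\le S$ be the Subset Sum target. Put $M=qS+1$, $G=M(q+1)^q+S$ and $H=2qG+1$. Let $c_0=0$, and let $c_1,\dots,c_{2q}$ be the numbers

$$
H+M(q+1)^i\quad\text{and}\quad H+M(q+1)^i+s_i,\qquad i=1,\dots,q.
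$$

Define $\Gamma=qH+M\sum_{i=1}^q(q+1)^i+t$, which exceeds every $c_i$. The instance is solvable if and only if

$$
\Gamma\text{ is a signed sum of the }c_i\text{ with at most }q\text{ terms of each sign}, \tag{10}
$$

where repetitions are allowed. Indeed, the size of $H$ forces $q$ nonzero positive terms and no nonzero negative term. Reduction modulo $M$ shows that the selected $s_i$ sum to $t$. The digits in base $q+1$ show that each $i$ is used once. The converse is immediate.

*The construction.* In the rest of the proof, $O(\cdot)$ hides factors polynomial in $\Gamma$. We take $\theta=\Gamma^{-\kappa}$ for a sufficiently large absolute integer $\kappa$, so all data have polynomial bit size. Let $K$ be the convex hull of the following generators:

$$
a_\pm=(\pm\theta,0,0),\qquad
b_i=\Big(-\frac{c_i\theta^2}{2},\ \frac{2i\theta}{1+i^2\theta^2},\ \frac{1-i^2\theta^2}{1+i^2\theta^2}\Big)\quad(0\le i\le2q),
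$$

and the four points $(\pm\frac14,\pm\frac14,\frac12)$. We have

$$
|a_\pm-b_i|^2=1+\theta^2\pm c_i\theta^3+O(\theta^4), \tag{11}
$$

while all other squared distances between generators are at most $1/2$. Distinct generators are at least $\theta$ apart. They are at least $1/4$ apart unless both are among the $a_\pm$ or both among the $b_i$.

Since $K$ contains the origin and $b_0=(0,0,1)$, it contains the ball of radius $1/(2\sqrt5)$ about $o=(0,0,\frac12)$. Its aspect ratio is therefore at most 5.

Choose a rational $r>0$, of polynomial bit size, with

$$
4\Gamma\theta^3\le1+\theta^2-r^2\le5\Gamma\theta^3 .
$$

The arm has $4q$ links of length $r$, followed by two links of length $\theta^3/10$. Its base is $a_-$ and its target is $p_E=a_-+2\Gamma\theta^3(o-a_-)$.

*Position of a long link.* Suppose that $x,y\in K$ and $|x-y|=r$. Write $x=\sum\alpha_gg$ and $y=\sum\beta_gg$ as convex combinations of the generators. Then

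$$
r^2=\sum_{g,g'}\alpha_g\beta_{g'}|g-g'|^2-\frac12\sum_{g,g'}(\alpha_g\alpha_{g'}+\beta_g\beta_{g'})|g-g'|^2 .
$$

By (11), the first sum is at most $r^2+O(\theta^3)$, so the second is $O(\theta^3)$. Let $g$ have the largest weight $\alpha_g$, which is at least $1/(2q+7)$. Then $\sum_{g'}\alpha_{g'}|g-g'|^2=O(\theta^3)$. The other generators thus have total weight $O(\theta)$, and those at distance at least $1/4$ from $g$ have total weight $O(\theta^3)$. The same holds for $y$. Since $r$ is close to 1, after possibly exchanging $x$ and $y$ we obtain

$$
x=a_\pm+\big(O(\theta^2),O(\theta^3),O(\theta^3)\big),\qquad
y=b_i+\big(O(\theta^3),O(\theta^2),O(\theta^2)\big). \tag{12}
$$

We say that such points have *type* $a_\pm$ and $b_i$, respectively. The type of a point is unique.

*Effect of two long links.* Put $\varphi(x)=b_0^\top x-\frac12|x|^2+\frac12\theta^2$. This function is 2-Lipschitz on $K$, and satisfies $\varphi(a_\pm)=0$ and $\varphi(p_E)=\Gamma\theta^3+O(\theta^4)$. Let $x,x'$ have types $a,a'\in\{a_+,a_-\}$, and write $a'-a=(2\eta\theta,0,0)$ with $\eta\in\{-1,0,1\}$. If $y$ has type $b_i$, then (12) gives

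$$
\begin{aligned}
\tfrac12\big(|y-x|^2-|y-x'|^2\big)&=\varphi(x')-\varphi(x)+(y-b_0)^\top(x'-x)\\
&=\varphi(x')-\varphi(x)-\eta c_i\theta^3+O(\theta^4).
\end{aligned}\tag{13}
$$

*From a configuration to (10).* Let $x_0=a_-,y_1,x_1,\dots,y_{2q},x_{2q}$ be the nodes of the long links. The $x_l$ have types $a_\pm$, and the $y_l$ have types $b_{i_l}$. By (13),

$$
\varphi(x_{2q})=\theta^3\sum_{l=1}^{2q}\eta_lc_{i_l}+O(\theta^4),
$$

where the nonzero $\eta_l$ alternate in sign. Since $|x_{2q}-p_E|\le\theta^3/5$, the integer $\sum_l\eta_lc_{i_l}$ differs from $\Gamma$ by at most $2/5+O(\theta)<1$. This proves (10).

*From (10) to a configuration.* Assign the $q$ positive terms to the odd steps $l$, with $\eta_l=1$, and assign $c_0$ to the even steps, with $\eta_l=-1$. The partial sums satisfy $\Gamma_0=0$ and $1\le\Gamma_l\le\Gamma$ for $l\ge1$. We construct nodes $x_l$ of alternating types $a=a_\pm$, each on the corresponding segment $[a,o]$, with

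$$
\varphi(x_l)=\Gamma_l\theta^3+O(l\theta^4).
$$

Suppose that $x_{l-1}$ has been constructed, and put $i=i_l$. By (11), and by (13) with $y=b_i$ and $x'=a$,

$$
|b_i-x_{l-1}|^2\ge1+\theta^2-3\Gamma\theta^3-O(\theta^4)>r^2 .
$$

All of $K$ is at distance less than $r$ from $o$. Hence some $y_l\in[b_i,o]$ is at distance $r$ from $x_{l-1}$, and by (12) it has type $b_i$. Let $a'$ be the other of the two points $a_\pm$. Formula (13), with $x'=a'$, gives

$$
\tfrac12\big(r^2-|y_l-a'|^2\big)=-\Gamma_l\theta^3+O(\theta^4)<0 .
$$

So some $x_l\in[a',o]$ is at distance $r$ from $y_l$. It has type $a'$, and (13) gives the required value of $\varphi(x_l)$.

For a point of type $a_-$ on $[a_-,o]$, the value of $\varphi$ equals the third coordinate up to $O(\theta^4)$. Thus $|x_{2q}-p_E|=O(\theta^4)$, and some point is at distance $\theta^3/10$ from both $x_{2q}$ and $p_E$. This point belongs to $K$, which by convexity contains the ball of radius $\Gamma\theta^3/\sqrt5$ about $p_E$. This completes the configuration. ■

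## 5. Concluding discussion

For a planar arm in a convex polygon of polynomially bounded aspect ratio, inverse kinematics has the same kind of guarantee as convex programming: a global answer, in time polynomial in the size of the problem and in the number of digits required. This holds for all link lengths. By Theorem 3, unless P = NP, no polynomial-time Turing algorithm decides the exact problem in the presence of convex obstacles, or for spatial chains in convex polytopes of bounded aspect ratio.

Some limitations remain. The exponents are large and have not been optimized, although the actual cost is governed by the number of components that occur in the given instance. The exact algorithm counts a square root as one operation, and we make no claim about exact decision on a Turing machine. Joint limits and self-collisions are not modeled. Finally, the algorithms find a configuration, but do not decide whether it can be reached by a continuous motion from a given one. We leave that question open for arbitrary link lengths.

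## References

[1] F. Blanchini, G. Fenu, G. Giordano, F. A. Pellegrino, A convex programming approach to the inverse kinematics problem for manipulators under constraints, European Journal of Control 33 (2017) 11–23.

[2] H. Dai, G. Izatt, R. Tedrake, Global inverse kinematics via mixed-integer convex optimization, The International Journal of Robotics Research 38 (2019) 1420–1441.

[3] M. Giamou, F. Marić, D. M. Rosen, V. Peretroukhin, N. Roy, I. Petrović, J. Kelly, Convex iteration for distance-geometric inverse kinematics, IEEE Robotics and Automation Letters 7 (2022) 1952–1959.

[4] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

[5] S. Whitesides, Chain reconfiguration: the ins and outs, ups and downs of moving polygons and polygonal linkages, in: Algorithms and Computation (ISAAC), Springer, 2001.

[6] J. Hopcroft, D. Joseph, S. Whitesides, On the movement of robot arms in 2-dimensional bounded regions, SIAM Journal on Computing 14 (1985) 315–333.

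[7] V. Kantabutra, Motions of a short-linked robot arm in a square, Discrete & Computational Geometry 7 (1992) 69–76.

[8] S. Whitesides, N. Pei, On the reconfiguration of chains, in: Computing and Combinatorics (COCOON), Springer, 1996.

[9] T. Depian, C. Haase, M. Nöllenburg, A. Schulz, Realizing planar linkages in polygonal domains, arXiv:2604.05786 (2026).

[10] G. T. Toussaint, Solving geometric problems with the rotating calipers, in: Proceedings of IEEE MELECON, 1983.

[11] A. J. Hoffman, On simple linear programming problems, in: Convexity, Proceedings of Symposia in Pure Mathematics, Vol. 7, American Mathematical Society, 1963, pp. 317–327.

[12] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.

[13] J. Pach, K. J. Swanepoel, Double-normal pairs in space, Mathematika 61 (2015) 259–272.
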